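# On the Price of Adaptivity in Non-Stationary Dynamic Pricing: A Fourth Root of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual dynamic pricing over $T$ rounds when a generalized linear demand model passes through $s$ stationary segments, along a path fixed in advance. Jiang and Zhao (2026) showed that one policy attains regret $\sqrt{sT}$ for every $s$, up to a factor $\log^{3/2}T$. We ask whether not knowing $s$ costs anything at all. For every fixed context dimension, we show that the best factor in front of $\sqrt{sT}$ that one policy can guarantee in expectation, for all $s$, has exact order
$$L_T=\left(\frac{\log T}{\log\log T}\right)^{1/4}.$$
More precisely, for $1\le A\le B$ and up to constants, regret $A\sqrt T$ under stationarity is compatible with regret $B\sqrt{sT}$ for all $s$ if and only if $AB\gtrsim L_T^2$. The factor is caused by ignorance of $s$. A seller who knows $s$ needs at most $\sqrt{\log\log T}$, and adapting only to an unknown variation budget needs no logarithm. The lower bound hides the changes on a random Cantor set of random scale. The upper bound uses sequential probes and restarts at a rate proportional to their activity.

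*Keywords:* dynamic pricing, price of adaptation, change-point detection, adaptive sensing, generalized linear model

## 1 Introduction

A seller who learns demand from her own sales must keep experimenting, because the market may change in a way that is invisible at the current price. The right amount of experimentation depends on how often the market changes, which she rarely knows. Jiang and Zhao (2026) gave a policy, MCP-DP, that does not need this information. For a fixed context dimension, its regret is of order
$$\log^{3/2}T\cdot\Big(\sqrt{s_TT}\wedge\{\sqrt T+V_T^{1/3}T^{2/3}\}\Big),$$
where $s_T$ is the number of stationary segments and $V_T$ is a design-adjusted variation budget. Their lower bound has the same form without the logarithm, and it holds even for a seller who is told $s_T$ and $V_T$.

These results are consistent with adaptation being free. The market does not react to the seller, so it cannot anticipate her random checks, and one might blame the logarithm on union bounds. We show that adaptation has an unbounded price, and we determine its order.

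### 1.1 List of Contributions

- We prove that, for every policy, the product of its worst-case regrets with one segment and with $s$ segments is at least of order $T\min\{s/\log s,\log T\}$ (Theorem 2.1). Hence no policy has regret $o(L_T)\sqrt{sT}$ for all $s$.
- We design a probe-and-restart policy, PR-DP, that attains the resulting trade-off between $A$ and $B$ (Theorem 3.1). It replaces $\log^{3/2}T$ above by the optimal factor $L_T$.
- We locate the source of the price (Theorem 3.2). Known $s$ permits regret $\sqrt{sT\log\log T}$. Unknown $V_T$ permits $\sqrt T+V_T^{1/3}T^{2/3}$. For $s\le T/\log^4T$, ignorance of $s$ can also be paid for by a single additive term $\sqrt{T\log T}$.

Our bounds concern expected regret, and their constants depend on the dimension and the design. The bound of Jiang and Zhao (2026) holds with high probability and is explicit in the dimension. We do not improve it in these two respects.

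### 1.2 Related Literature

**Dynamic pricing with changing demand.** Keskin and Zeevi (2017) obtained the $T^{2/3}$ rate under a known quadratic variation budget. Zhao et al. (2023) treated changes in contextual models, and Feng and Rezaeimoghadam (2026) study drift under arbitrary contexts. The closest work is Jiang and Zhao (2026). We take from it the model, the division into epochs and doubling blocks, and a family of demand curves that cross at one price. Such uninformative prices go back to Broder and Rusmevichientong (2012).

**Adaptation in non-stationary bandits.** Random checks at many scales are due to Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Our partition into nearly stationary intervals follows Chen et al. (2019). Garivier and Moulines (2011) proved a trade-off between stationary regret and regret under one transient change, and X. Zhang (2026) gives a sharp version for deterministic rewards. Marinov and Zimmert (2021) showed that a reactive adversary prevents adaptation to the number of switches. Against an oblivious adversary, M. Zhang (2026) achieves it up to $\log^4T$. We know of no earlier result that identifies an unbounded price, relative to $\sqrt{sT}$, for not knowing $s$ in an oblivious market.

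**Sequential detection and adaptive estimation.** Our probes are one-sided versions of Wald's sequential test. Sampling more when evidence accumulates is an idea from data-efficient change detection (Banerjee and Veeravalli, 2013; Chandar and Tchamkerten, 2015). Gafni et al. (2026) study our tracking problem with free observations. Truncated likelihood ratios appear in adaptive sensing lower bounds, for example in Castro and Tánczos (2017). We select a hard scale by an increment argument of the kind used for regularity lemmas. Logarithmic prices of adaptation are classical in pointwise estimation (Lepskii, 1990), where the mechanism is different.

### 1.3 Notation

Throughout, $T\ge16$, $K=\log T$ and $\kappa=\log\log T$, so that $L_T=(K/\kappa)^{1/4}$. We write $[T]=\{1,\dots,T\}$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the model primitives of Section 2.1. They never depend on $T$, $s$, $A$, $B$ or the parameter path. The *oscillation* of a real sequence on a set is its maximum minus its minimum there.

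## 2 Problem Formulation and Lower Bound

### 2.1 Model Setup

In round $t$ the seller sees a context $z_t\in\mathbb R^d$, posts a price $p_t\in[l,u]$ with $0\le l<u$, and observes demand $y_t$. With $x_t=(z_t^\top,-p_tz_t^\top)^\top$, the demand has conditional density
$$\exp\big[\{y\,x_t^\top\theta_t-\psi(x_t^\top\theta_t)\}/a_0+h(y)\big],\qquad\theta_t=(\alpha_t^\top,\beta_t^\top)^\top\in\Theta .$$
The expected revenue is $r(p;z,\theta)=p\,\psi'(z^\top\alpha-pz^\top\beta)$, and $p^*(z,\theta)$ maximizes it over $[l,u]$.

**Assumption 2.1.**

(a) The contexts are i.i.d. with $\|z_t\|\le c_z$, and $\Sigma_z=\mathbb E z_tz_t^\top\succeq\lambda_zI$ for some $\lambda_z>0$.

(b) The exponential family is defined for every real natural parameter, with $a_0>0$ and $\psi''>0$.

(c) The set $\Theta$ is compact and convex. For all contexts $z$ and all $\theta,\theta'\in\Theta$,
$$r(p^*(z,\theta);z,\theta)-r(p^*(z,\theta');z,\theta)\le C_r\|\theta-\theta'\|^2 .$$

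Jiang and Zhao (2026, Section S.4.2) derive the last inequality from their assumptions. The seller knows $T$, $\Theta$, $c_z$ and the exponential family, but not the law of the contexts.

The lower bound uses the following *Gaussian benchmark*, which satisfies Assumption 2.1 for every $d\ge1$. Contexts are uniform on the standard basis, demand is linear with $N(0,1)$ noise, $[l,u]=[1/2,3/2]$, and $\Theta=[2,5/2]^d\times[1,3/2]^d$.

### 2.2 Measures of Non-stationarity

The path $(\theta_t)$ is deterministic. As in Jiang and Zhao (2026), let
$$s_T=1+\sum_{t=2}^T\mathbb I\{\theta_t\ne\theta_{t-1}\},\qquad V_T=\sup_{t_0<t_1<\cdots}\sum_{j\ge1}\|\theta_{t_j}-\theta_{t_{j-1}}\|^2_{I_2\otimes\Sigma_z},$$
where $\|v\|_M^2=v^\top Mv$.

### 2.3 Pricing Policies and Performance Metric

A policy $\pi$ is non-anticipating and may randomize. Its regret, and its worst expected regret with at most $s$ segments, are
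$$R_T^\pi=\sum_{t=1}^T\{r(p^*(z_t,\theta_t);z_t,\theta_t)-r(p_t;z_t,\theta_t)\},\qquad\mathcal R^\pi(s)=\sup_{(\theta_t):\,s_T\le s}\mathbb E R_T^\pi .$$

### 2.4 Lower Bound

**Theorem 2.1.** There are absolute constants $c,T_0>0$ such that, in the Gaussian benchmark, for all $T\ge T_0$, all $s\ge3$ and every policy $\pi$,
$$\mathcal R^\pi(1)\,\mathcal R^\pi(s)\ge c\,T\min\Big\{\frac{s}{\log s},\ \log T\Big\}.$$

Taking $s=\lceil K\kappa\rceil$ gives the following.

**Corollary 2.1.** In the same setting, if $\mathcal R^\pi(1)\le A\sqrt T$ and $\mathcal R^\pi(s)\le B\sqrt{sT}$ for all $s$, then $AB\gtrsim L_T^2$.

The proof is in Section S.1, and the intuition is as follows. A temporary change of size $\Delta$ and duration $\ell$ does damage $\ell\Delta^2$ if it is missed. One check for it costs $\Delta^{-2}$. Checking every window of length $\ell$ therefore costs $T/(\ell\Delta^2)$. For a given damage, this cost is the same at each of the roughly $K$ dyadic values of $\Delta$.

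The seller must catch one of $s$ changes that each do damage $B\sqrt{T/s}$. She has two options.

- She can check a fraction $1/s$ of the windows at every scale. This fits the budget $A\sqrt T$ when $AB\gtrsim K/\sqrt s$.
- She can explore steadily, which serves all scales at once. This yields information $AB/\sqrt s$ per change, which starts to help in targeting the checks once it exceeds $1/\kappa$.

The two requirements cross at $s\asymp K\kappa$, where both read $AB\gtrsim\sqrt{K/\kappa}$.

## 3 A Probe-and-Restart Algorithm

### 3.1 Algorithm Overview

PR-DP reduces pricing to the following *tracking problem*. A path $\mu_t\in[1/4,3/4]$ is fixed, and the outcomes $Y_t\sim\text{Bernoulli}(\mu_t)$ are independent. Before round $t$, a tracker announces a forecast $\widehat\mu_t\in[1/4,3/4]$ and decides whether to buy $Y_t$. Its *cost* is the number of purchases plus $\sum_t(\widehat\mu_t-\mu_t)^2$. Segments and variation of $(\mu_t)$ are defined as in Section 2.2, with the absolute value as the norm.

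Let $\varphi(\eta)$ be the mean of $\tanh y$ when $x^\top\theta=\eta$, and put $c_x=c_z\sqrt{1+u^2}$. Define
$$\boldsymbol\mu(\theta)=\tfrac12\mathbf 1+\frac{1}{4c_x}\mathbb E\big[x\,\varphi(x^\top\theta)\big]\in[1/4,3/4]^{2d},$$
where $x=(z^\top,-pz^\top)^\top$ and $p$ is uniform on $\{l,u\}$, independently of $z$. Let $\boldsymbol\mu^{(t)}$ be the same map computed under the empirical law of $z_1,\dots,z_t$.

PR-DP runs $2d$ trackers, one per coordinate. Write $\widehat{\boldsymbol\mu}_t$ for their vector of forecasts.

**(I) Price exploration.** If some tracker buys in round $t$, post a price uniform on $\{l,u\}$. Give each buying tracker $i$ a Bernoulli outcome with mean $1/2+x_{t,i}\tanh(y_t)/(4c_x)$.

**(II) Price exploitation.** Otherwise post $p^*(z_t,\widehat\theta_t)$, where $\widehat\theta_t$ minimizes $\|\boldsymbol\mu^{(t)}(\theta)-\widehat{\boldsymbol\mu}_t\|$ over $\Theta$.

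**Lemma 3.1.** Each tracker faces a tracking problem with at most $s_T$ segments and variation $\lesssim V_T$. Moreover, $\mathbb E R_T^\pi\lesssim\log T+\sum_{i=1}^{2d}\mathbb E\,\mathrm{cost}_i$.

### 3.2 The Tracking Subroutine

A *probe* has a scale $\Delta\in(0,1/2]$ and a sign $\sigma\in\{\pm1\}$. If it is launched at the start of round $t_0$, it is active from then on, and it dies at the end of the first round $t$ with
$$\sum_{r=t_0}^t\{\sigma(Y_r-\widehat\mu_r)-\Delta/2\}\le-1/\Delta .\tag{1}$$

The tracker has parameters $1\le A\le B$ and proceeds in blocks. The first block has planned length $n=1$. If a block finishes without an alarm, the next has planned length $2n$. An alarm ends the block and the current *epoch*, and the next block has $n=1$. All probes are discarded when a block ends.

**Algorithm 1 (one block of planned length $n$).** Set
$$N=A\sqrt n,\qquad q=N/n,\qquad\delta^2=B/\sqrt n .$$
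The scales are $\Delta_k=2^k\delta$ for the integers $k\ge3$ with $\Delta_k\le1/2$. Scale $k$ has weight $\omega_k=1/K+2^{-k/2}+\Delta_k$.

1. *Estimation.* In the first $n\wedge\lceil5N\rceil$ rounds, forecast $1/2$ and buy every outcome. Let $m$ be their average, clipped to $[1/4,3/4]$. The remaining rounds form the *monitoring period*, in which the forecast is $m$ and items 2–5 apply.
2. *Purchases.* In each round draw $b_t\sim\text{Bernoulli}(q)$. Buy $Y_t$ if $b_t=1$ or some probe is active.
3. *Blind launches.* At the start of each round, for each $(k,\sigma)$, launch a probe $(\Delta_k,\sigma)$ with probability $q\omega_k\Delta_k^2$.
4. *Cued launches.* For each $(k,\sigma)$ with $\Delta_k\le1/\kappa$, tile the monitoring period by windows of length $\ell_k=\lceil1/(q\kappa\Delta_k^2)\rceil$. After each complete window compute
$$W=\prod_{t\in\text{window}}\{1+\tfrac12\sigma\kappa\Delta_kb_t(Y_t-m)\}.$$
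At the start of the next round, launch a probe $(\Delta_k,\sigma)$ with probability $1\wedge\frac{W}{K\kappa}$.
5. *Alarm.* At the end of each round in which a probe was active, raise an alarm with probability $1/(1500N)$.

All draws use fresh randomness. Probes die quickly when $m$ is accurate and persist when it is not, so their activity can take the place of a change-point test.

**Lemma 3.2 (false alarms).** Let $I$ be an interval that begins at the first round of a block and on which $\mu$ oscillates by at most $\delta$. Given the history before the block, the block raises an alarm within $I$ with probability at most $1/10$.

**Lemma 3.3 (power).** Let $I\subseteq[T]$ be an interval of the planned monitoring period on which $\sigma(\mu_t-m)\ge\Delta\ge8\delta$ for a fixed sign $\sigma$. Put $\rho=|I|\Delta^2/(B\sqrt n)$ and $\bar\rho=\rho\wedge1$. Given any history in which the block reaches $I$, the probability $P_I$ of an alarm within $I$ satisfies:

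(a) $P_I\gtrsim\bar\rho^{\,2}$, if $AB\ge L_T^2$;

(b) $P_I\gtrsim1$, if $AB\ge\kappa$ and $\rho\ge48^2$;

(c) $P_I\gtrsim\min\{\bar\rho^{\,2},\bar\rho\sqrt{\delta/\Delta}\}$, in all cases.

### 3.3 Upper Bound Results

**Theorem 3.1.** Suppose Assumption 2.1 holds, $1\le A\le B$ and $AB\ge L_T^2$. Then PR-DP satisfies $\mathcal R^\pi(1)\lesssim A\sqrt T$ and, for every parameter path,
$$\mathbb E R_T^\pi\lesssim B\sqrt{s_TT}\ \wedge\ \big\{B\sqrt T+B^{2/3}V_T^{1/3}T^{2/3}\big\}.$$

This matches Corollary 2.1. Taking $A=B=L_T$ answers our question.

**Corollary 3.1.** In the Gaussian benchmark, for every fixed $d$ and all $T\ge T_0$,
$$\inf_\pi\max_{1\le s\le T}\frac{\mathcal R^\pi(s)}{\sqrt{sT}}\asymp\Big(\frac{\log T}{\log\log T}\Big)^{1/4}.$$

The next result shows that this factor does not come from the difficulty of any single class of paths.

**Theorem 3.2.** Suppose Assumption 2.1 holds.

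(a) For each $s\in[T]$ there is a policy with $\mathcal R^\pi(s)\lesssim\sqrt{sT\log\log T}$.

(b) PR-DP with $A=B=1$ satisfies $\mathbb E R_T^\pi\lesssim\sqrt T+V_T^{1/3}T^{2/3}$ for every path.

(c) One policy satisfies $\mathcal R^\pi(s)\lesssim\sqrt{T\log T}+\sqrt{sT\log\log T}$ for all $s\le T/\log^4T$.

By Theorem 2.1 with $s=\lceil K\kappa\rceil$, the first term in (c) cannot be reduced by more than a factor of order $\log\log T$.

**A Sketch of Proof.** Cut the horizon into $S$ nearly stationary intervals, and cut the stretches with large forecast error into pieces of squared error about $\lambda$. By Lemma 3.3, a block survives about $B^2n/\lambda^2$ pieces. By Lemma 3.2, false alarms account for at most a fixed fraction of the cost of starting blocks. The total cost is then of order $\lambda S+B^2T/\lambda$, and we optimize over $\lambda$. No union bound over time is needed.

## 4 Conclusion

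A seller who wants a $\sqrt{sT}$ guarantee for every $s$ must pay a factor of order $(\log T/\log\log T)^{1/4}$, and need pay no more. The obstruction comes from about $\log T\log\log T$ clustered changes of unknown size. We have not optimized the constants. The joint dependence of the price on $T$ and a growing dimension $d$ remains open.

## References

- Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Banerjee, T. and Veeravalli, V. V. (2013). Data-efficient quickest change detection in minimax settings. *IEEE Trans. Inform. Theory*.
- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Oper. Res.*
- Castro, R. M. and Tánczos, E. (2017). Are there needles in a moving haystack? arXiv:1702.07899.
- Chandar, V. and Tchamkerten, A. (2015). Sampling constrained asynchronous communication: how to sleep efficiently. arXiv:1501.05930.
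- Chen, Y., Lee, C.-W., Luo, H., and Wei, C.-Y. (2019). A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *COLT*.
- Feng, Y. and Rezaeimoghadam, A. (2026). Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.
- Gafni, T., Iyengar, G., and Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.
- Garivier, A. and Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Jiang, F. and Zhao, Z. (2026). On non-stationary dynamic pricing: adaptivity and optimality. arXiv:2607.24115.
- Keskin, N. B. and Zeevi, A. (2017). Chasing demand: learning and earning in a changing environment. *Math. Oper. Res.*
- Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Marinov, T. V. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
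- Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zhang, X. (2026). Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116.
- Zhao, Z., Jiang, F., Yu, Y., and Chen, X. (2023). High-dimensional dynamic pricing under non-stationarity. arXiv:2303.07570.

# Supplementary Material

## S.1 Proof of Theorem 2.1

Notation introduced in this section is local to it, and all constants are absolute.

**Step 0: A one-parameter family.** For $\gamma_t\in[0,1/2]$ let $\alpha_t=(2+\gamma_t)\mathbf 1$ and $\beta_t=(1+\gamma_t)\mathbf 1$. With $v_t=1-p_t$, demand is $y_t=2-p_t+\gamma_tv_t+\varepsilon_t$. The regret in round $t$ is
$$(1+\gamma_t)\Big(v_t-\frac{\gamma_t}{2+2\gamma_t}\Big)^2\ge\frac{\gamma_t^2}{18}-v_t^2 .\tag{S.1}$$
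Let $\mathbb P_0$ correspond to $\gamma\equiv0$, and put $N=\mathcal R^\pi(1)$. Then $\mathbb E_0\sum_tv_t^2\le N$.

We have $N\ge\sqrt T/144$. Otherwise the event $\{\sum_tv_t^2\le\sqrt T/36\}$ has $\mathbb P_0$-probability at least $3/4$, and the Kullback–Leibler divergence from $\mathbb P_0$ to the law under $\gamma\equiv T^{-1/4}$ is at most $1/288$. By Pinsker's inequality, the event has probability at least $1/2$ under the latter law. Then (S.1) gives $N\ge\sqrt T/72$, a contradiction.

**Step 1: A random Cantor set.** By monotonicity in $s$, we may assume $s\le\log^2T$. Let $m\ge0$ be the largest integer with $2^{m+1}+1\le s$, so that $2^m\ge s/4$. Let $T'$ be the largest power of 16 not exceeding $T$, and put $D=\lfloor\frac14\log_{16}T\rfloor$.

For a large constant $Q$, chosen in Step 4, let $J$ be the smallest integer with $2^J\ge\max\{Q(m+1),2^m/D\}$. Set $\epsilon=2^{-J}/Q$. Then
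$$2^m\epsilon/D\le1/Q,\qquad2^m\epsilon\gtrsim\min\{s/\log s,\log T\}.\tag{S.2}$$

A *cell* of level $j$ is one of the $16^j$ consecutive intervals of equal length that partition $(0,T']$. Fix $k\in[D]$. A cell $a$ of level $k+n$, where $0\le n\le m$, has *height* $h(a)=m-n$. Cells of height 0 are *leaves*, and they have length $\ell=T'16^{-k-m}$.

Draw a random tree $\mathcal T$ as follows. Select one cell of level $k$ uniformly. Each selected cell of positive height selects, independently and uniformly, one of its first eight children and one of its last eight. A cell $a$ of level $k+n$ is selected with probability
$$w(a)=2^n16^{-(k+n)} .$$
Set $\gamma_t=\Delta$ on the $2^m$ selected leaves and $\gamma_t=0$ elsewhere, where $\Delta^2=\epsilon T'/(N\ell)$. For large $T$ we have $16^{k+m}\le T^{1/3}$, so $\ell$ is an integer and $\Delta\le1/2$ by Step 0. The path has at most $s$ segments, and
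$$\textstyle\sum_t\gamma_t^2=2^m\epsilon T'/N .\tag{S.3}$$

**Step 2: Stopped likelihood ratios.** Under $\mathbb P_0$ write $\varepsilon_t=X(t)-X(t-1)$ for a standard Brownian motion $X$. Let $\mathcal F_r$ be generated by all contexts, the policy's random seed, and $X$ up to time $r$. Put $v(r)=v_{\lceil r\rceil}$. For a leaf $b$ define
$$\Lambda_b(r)=\exp\Big(\Delta\int_{b\cap(0,r]}v\,dX-\frac{\Delta^2}2\int_{b\cap(0,r]}v^2\Big).$$
The likelihood ratio of the data under $\mathcal T$ is $\Lambda_{\mathcal T}=\prod_{\text{leaves }b\in\mathcal T}\Lambda_b(T')$.

Let $\eta_h=2^{-h-2}$. We define processes $U_a$ and $Z_a$ by induction on height. For a leaf, $U_a=\Lambda_a$. For any other cell, $U_a=\bar Z_a^-\bar Z_a^+$, where $\bar Z_a^-$ and $\bar Z_a^+$ are the averages of $Z$ over its first and last eight children. In both cases,
$$\tau_a=\inf\{r:|U_a(r)-1|\ge\eta_{h(a)}\},\qquad Z_a(r)=U_a(r\wedge\tau_a).$$
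Call $a$ *frozen* if $\tau_a\le T'$. By continuity, $|Z_a-1|\le\eta_{h(a)}$ at all times.

Let $\mathbb E_{\mathcal T}$ average over the tree with the data held fixed. Induction on height gives, for every $r$,
$$\mathbb E_{\mathcal T}\Big[\prod_{\text{leaves }b\in\mathcal T,\ b\subseteq a}\Lambda_b\big(r\wedge\min_{b\subseteq a'\subseteq a}\tau_{a'}\big)\ \Big|\ a\in\mathcal T\Big]=Z_a(r).$$
Let $\widetilde\Lambda_{\mathcal T}$ be the product inside the brackets when $a$ is the root of $\mathcal T$ and $r=T'$. Then $\mathbb E_{\mathcal T}\widetilde\Lambda_{\mathcal T}\ge3/4$.

Given $a\in\mathcal T$, the mean of $\widetilde\Lambda_{\mathcal T}$ factors into a value of $Z_a$ and, for each strict ancestor $a'$ in the tree, a value of $\bar Z_{a'}^\pm$ for the half not containing $a$. This mean is therefore at most $(1+\eta_0)\prod_{h\ge0}(1+\eta_h)\le3$.

Call a data-dependent family $\mathcal C$ of cells of levels $k,\dots,k+m$ a *cover* if every frozen cell is contained in one of its members. If $\mathcal T$ contains no member of $\mathcal C$, then it contains no frozen cell, so $\Lambda_{\mathcal T}=\widetilde\Lambda_{\mathcal T}$. Hence, with $w(\mathcal C)=\sum_{a\in\mathcal C}w(a)$,
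$$\mathbb E_{\mathcal T}\Lambda_{\mathcal T}\ge3/4-3w(\mathcal C).\tag{S.4}$$

**Step 3: How a cell can freeze.** We have $dZ_a=g_av\,dX$, where $g_a$ vanishes outside $a$. For a leaf, $|g_a|\le(1+\eta_0)\Delta$. The processes of different children move during disjoint time intervals, so passing from height $h$ to height $h+1$ multiplies this bound by at most $(1+\eta_h)/8$. Thus $|g_a|\le3\Delta8^{-h(a)}$. The martingale $M_a=(Z_a-1)/\eta_{h(a)}$ therefore satisfies
$$d\langle M_a\rangle\le144\,\epsilon\,dF_a,\qquad F_a(r)=\frac{T'}{N|a|}\int_{a\cap(0,r]}v^2 .\tag{S.5}$$

For $0\le i\le J$ put $f_i=2^{-i}/\epsilon$, so that $f_J=Q$. Let $\sigma_i=\sigma_i(a)$ be the first time $F_a$ reaches $f_i$. Define the events
$$E_*(a)=\Big\{\sup_{r\le\sigma_J}|M_a(r)|\ge\tfrac12\Big\},$$
$$E_i(a)=\Big\{\sigma_i<\infty,\ \sup_{\sigma_i\le r\le\sigma_{i-1}}|M_a(r)-M_a(\sigma_i)|\ge\tfrac1{12}2^{-i/4}\Big\},\qquad1\le i\le J .$$
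A frozen cell has $\sup|M_a|=1$, while $\sum_{i\ge1}2^{-i/4}/12<1/2$. So if $a$ is frozen, then $\sigma_0<\infty$, or $E_*(a)$ occurs, or some $E_i(a)$ occurs.

A continuous martingale with quadratic variation at most $V$ moves distance $x$ from its starting point with probability at most $2e^{-x^2/(2V)}$. By (S.5), the quadratic variation is at most $144\cdot2^{-J}$ in $E_*$ and at most $144\cdot2^{-i}$ in $E_i$. Hence, for some $c_1>0$,
$$\mathbb P_0(E_*(a))\le2e^{-2^J/1152},\qquad\mathbb P_0(E_i(a)\mid\mathcal F_{\sigma_i})\le\zeta_i:=2e^{-c_12^{i/2}}.\tag{S.6}$$

**Step 4: A light cover exists at some scale.** Define $F_a$ by (S.5) for cells of all levels. Let $H_i(a)$ be the event that $F_{a'}(T')\ge f_i$ for some cell $a'\supseteq a$. Call $a$ *$i$-hot* if $\sup_r\mathbb P_0(H_i(a)\mid\mathcal F_r)\ge1/2$. Almost surely, $H_i(a)$ implies that $a$ is $i$-hot, and descendants of $i$-hot cells are $i$-hot.

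Let $\phi_i(j)$ and $\phi_i^*(j)$ be the averages of $\mathbb P_0(H_i(a))$ and $\mathbb P_0(a\text{ is }i\text{-hot})$ over the cells of level $j$. Both are nondecreasing in $j$, and neither depends on $k$.

The maximal cells with $F_{a'}(T')\ge f_i$ are disjoint, so their total length is at most $T'(Nf_i)^{-1}\int_0^{T'}v^2$. Thus $\phi_i\le1/f_i$, and Doob's maximal inequality gives $\phi_i^*\le2/f_i$. By telescoping, any nondecreasing $\phi\ge0$ satisfies
$$\frac1D\sum_{k=1}^D\{\phi(k+n)-\phi(k+n')\}\le\frac{(n-n')\sup\phi}{D},\qquad0\le n'\le n .\tag{S.7}$$

For a cell $a$ of level $k+n$, let $a^{(i)}\supseteq a$ be the cell of level $k+(n-2i)_+$. Let $\mathcal C$ be the union of three families.

- $\mathcal C_1$ contains, for each $0\le i\le J$, the $i$-hot cells of level $k$. It also contains the $i$-hot cells of levels $k+1,\dots,k+m-2i$ whose parent is not $i$-hot.
- $\mathcal C_2$ contains the cells $a$ for which $E_*(a)$ occurs.
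- $\mathcal C_3$ contains the cells $a$ such that, for some $1\le i\le J$, $E_i(a)$ occurs and $a^{(i)}$ is not $i$-hot.

If $a^{(i)}$ is $i$-hot, then $a$ lies in a member of $\mathcal C_1$. This applies with $i=0$ whenever $\sigma_0(a)<\infty$. By Step 3, $\mathcal C$ is a cover. We bound the expected weight of each family, averaged over $k\in[D]$.

The contribution of index $i$ to $\mathbb E_0w(\mathcal C_1)$ is at most
$$\phi_i^*(k)+\sum_{n=1}^{m-2i}2^n\{\phi_i^*(k+n)-\phi_i^*(k+n-1)\}.$$
By (S.7), its average is at most $(2/f_i)(1+2^{m-2i+1}/D)$. Summing over $i$ and using (S.2) gives at most $4/Q+8\cdot2^m\epsilon/D\le12/Q$.

The weights of all cells sum to less than $2^{m+1}$. So (S.6) gives $\mathbb E_0w(\mathcal C_2)\le2^{m+2}e^{-Q(m+1)/1152}$.

For $\mathcal C_3$, condition on $\mathcal F_{\sigma_i}$ to obtain
$$\begin{aligned}\mathbb P_0\big(E_i(a),\ a^{(i)}\text{ not }i\text{-hot}\big)&\le\zeta_i\,\mathbb P_0\big(\sigma_i<\infty,\ \mathbb P_0(H_i(a^{(i)})\mid\mathcal F_{\sigma_i})<\tfrac12\big)\\&\le2\zeta_i\,\mathbb P_0\big(\sigma_i<\infty,\ H_i(a^{(i)})^c\big)\\&\le2\zeta_i\{\mathbb P_0(H_i(a))-\mathbb P_0(H_i(a^{(i)}))\}.\end{aligned}$$
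The last line holds because both $\{\sigma_i<\infty\}$ and $H_i(a^{(i)})$ are contained in $H_i(a)$. By (S.7), the average of $\mathbb E_0w(\mathcal C_3)$ is at most
$$\sum_{i=1}^J\sum_{n=0}^m2^{n+1}\zeta_i\frac{2i}{f_iD}\le\frac{8\cdot2^m\epsilon}{D}\sum_{i\ge1}i2^i\zeta_i\le\frac8Q\sum_{i\ge1}i2^i\zeta_i .$$
The series converges and does not depend on $Q$.

All three bounds tend to zero as $Q\to\infty$, uniformly in the other parameters. Fix $Q$ so that their sum is at most $1/24$. Then $\mathbb E_0w(\mathcal C)\le1/24$ for some $k\in[D]$.

**Step 5: From indistinguishability to regret.** Fix this $k$, and let $G=\{\sum_{t\le T'}v_t^2\le2N\}$. Markov's inequality gives $\mathbb P_0(G)\ge1/2$. By (S.4),
$$\mathbb E_{\mathcal T}\mathbb P_{\mathcal T}(G)=\mathbb E_0[\mathbb I_G\,\mathbb E_{\mathcal T}\Lambda_{\mathcal T}]\ge3/8-1/8=1/4 .$$
So some fixed tree has $\mathbb P_{\mathcal T}(G)\ge1/4$. By (S.1), (S.3) and the nonnegativity of regret,
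$$\mathcal R^\pi(s)\ge\frac{2^m\epsilon T'}{72N}-\frac N2 .$$
Since $\mathcal R^\pi(s)\ge N$, it follows that $N\mathcal R^\pi(s)\ge2^m\epsilon T'/108$. Now (S.2) and $T'\ge T/16$ complete the proof. ∎

## S.2 Technical Details in Section 3

### S.2.1 Proof of Lemma 3.1

Generate an exploration price, its demand and the $2d$ Bernoulli outcomes for every round, whether or not they are used. These outcome vectors are independent across rounds and have means $\boldsymbol\mu(\theta_t)$. Each tracker sees only the outcomes it has bought, so it faces a tracking problem.

The derivative $\varphi'(\eta)=\mathrm{Cov}_\eta(\tanh y,y)/a_0$ is continuous. It is positive because $y$ is nondegenerate and $\tanh$ is strictly increasing. Hence $\varphi'\asymp1$ on the bounded range of $x^\top\theta$, and
$$\|\boldsymbol\mu(\theta)-\boldsymbol\mu(\theta')\|\lesssim\mathbb E|x^\top(\theta-\theta')|\lesssim\|\theta-\theta'\|_{I_2\otimes\Sigma_z}.$$
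This proves the first claim.

Let $G=\mathbb E xx^\top$ under the exploration price, and let $G_t$ be its version under the empirical law of $z_1,\dots,z_t$. Since $l<u$ and $\lambda_z>0$, we have $\lambda_{\min}(G)\gtrsim1$. By Chebyshev's inequality, $G_t\succeq G/2$ outside an event of probability $O(1/t)$. When $G_t\succeq G/2$, the mean value theorem gives
$$(\theta-\theta')^\top\{\boldsymbol\mu^{(t)}(\theta)-\boldsymbol\mu^{(t)}(\theta')\}\gtrsim\|\theta-\theta'\|^2\qquad\text{for }\theta,\theta'\in\Theta .$$
Together with the definition of $\widehat\theta_t$, this yields
$$\|\widehat\theta_t-\theta_t\|\lesssim\|\boldsymbol\mu^{(t)}(\widehat\theta_t)-\boldsymbol\mu^{(t)}(\theta_t)\|\le2\|\boldsymbol\mu^{(t)}(\theta_t)-\widehat{\boldsymbol\mu}_t\| .$$
Since $\theta_t$ is deterministic, $\mathbb E\|\boldsymbol\mu^{(t)}(\theta_t)-\boldsymbol\mu(\theta_t)\|^2\lesssim1/t$. As $\Theta$ is bounded,
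$$\mathbb E\|\widehat\theta_t-\theta_t\|^2\lesssim1/t+\mathbb E\|\widehat{\boldsymbol\mu}_t-\boldsymbol\mu(\theta_t)\|^2 .$$
Exploration rounds have bounded regret, and Assumption 2.1(c) applies to all other rounds. Summing over $t$ proves the second claim. ∎

### S.2.2 Two Facts about Probes

Write $e_t=\mu_t-\widehat\mu_t$, which is determined before round $t$. Consider a probe $(\Delta,\sigma)$, and let $S_t$ be the sum in (1).

**(P1)** *The expected number of rounds in which the probe is active, before the average of $|e_t|$ since its launch first exceeds $\Delta/4$, is at most $6/\Delta^2$.*

Let $\tau$ be this number. It is a stopping time, because $e_t$ is predictable. The conditional means of the first $\tau$ increments sum to at most $-\tau\Delta/4$, and the stopped sum is at least $-1/\Delta-1$. Optional stopping gives $\mathbb E\tau\le(4/\Delta)(1/\Delta+1)\le6/\Delta^2$.

**(P2)** *The probability that the probe dies while $\sigma e_t\ge\Delta$ has held since its launch is at most $e^{-4}$.*

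During this period each increment has conditional mean at least $\Delta/2$ and range 1. By Hoeffding's lemma, $e^{-4\Delta S_t}$ is a supermartingale started at 1. Death requires it to reach $e^4$, so the maximal inequality gives the claim.

In the next two proofs we let the probes run to the planned end of the block, ignoring alarms. Their activity is then independent of the alarm coins.

### S.2.3 Proof of Lemma 3.2

We may assume that $I$ extends into the monitoring period. Let $\bar\mu$ be the average of $\mu_t$ over the estimation rounds. Then
$$\mathbb E(m-\bar\mu)^2\le1/(20N)\le\delta^2/20,\tag{S.8}$$
because $N\delta^2=AB\ge1$. So, with probability at least $19/20$, we have $|e_t|\le2\delta\le\Delta_k/4$ in all monitoring rounds of $I$ and for all scales. Condition on such an $m$.

There are at most $K$ scales, and $\sum_k\omega_k\le4$. For each $(k,\sigma)$, the expected number of blind launches is at most $N\omega_k\Delta_k^2$. For cued launches we have
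$$1\le\ell_kq\kappa\Delta_k^2\le2 .\tag{S.9}$$
Hence a window inside $I$ has $\mathbb EW\le\exp(\ell_kq\kappa\Delta_k\delta)\le e^{1/4}\le2$. The expected number of cued launches in $I$ is therefore at most $2n/(\ell_kK\kappa)\le2N\Delta_k^2/K$.

By (P1), the expected number of rounds of $I$ with an active probe is at most $12N\sum_k(\omega_k+2/K)\le72N$. The conditional probability of an alarm is thus at most $72/1500<1/20$. ∎

### S.2.4 Proof of Lemma 3.3

Let $P'$ be the probability that a probe of sign $\sigma$ and scale at most $\Delta$ is launched in the first $\lceil|I|/2\rceil$ rounds of $I$. By (P2), the first such probe survives through $I$ with probability at least $1/2$. Since $|I|/N\ge\rho/\Delta^2$,
$$P_I\gtrsim P'\cdot(1\wedge\rho/\Delta^2).\tag{S.10}$$

Put $\epsilon=q|I|\Delta^2=AB\rho$. Blind launches at the scale in $(\Delta/2,\Delta]$ give
$$P'\gtrsim1\wedge\epsilon\big(1/K+\sqrt{\delta/\Delta}+\Delta\big).\tag{S.11}$$
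We claim that also
$$P'\gtrsim1\wedge\epsilon^2\kappa/K,\qquad\text{and}\qquad P'\gtrsim1\ \text{ if }\epsilon\ge48^2\kappa .\tag{S.12}$$

If $\epsilon\le64/\kappa$, then (S.12) follows from the term $\epsilon/K$ in (S.11). If $\Delta\notin[96\kappa\delta,1/\kappa]$, then (S.11) gives $P'\gtrsim1\wedge\epsilon/\kappa$, which implies (S.12) because $\kappa^3\lesssim K$.

In the remaining case put $g=\sqrt{\epsilon\kappa}\wedge48\kappa\ge8$, and choose $k$ with $4\Delta/g\le\Delta_k<8\Delta/g$. Then $8\delta\le\Delta_k\le\Delta\le1/\kappa$, so this scale has cued launches. By (S.9), $\ell_k\le|I|/8$. Hence a complete window and its launch opportunity lie in the first half of $I$.

Write the statistic of this window as $W=\prod_t(1+\xi_t)$. The $\xi_t$ are independent, with $|\xi_t|\le1/2$ and $\mathbb E\xi_t\ge0$. By (S.9),
$$\textstyle\sum_t\mathbb E\xi_t\ge\Delta/(2\Delta_k)\ge g/16,\qquad\sum_t\mathbb E\xi_t^2\le\kappa/2 .$$
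We use $1+a\ge e^{a/2}$ on $[0,1]$ and $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $|\xi|\le1/2$ to obtain
$$\mathbb EW\ge e^{g/32},\qquad\mathbb EW^2\le\sqrt K\,(\mathbb EW)^2,\qquad\mathbb EW^{-1}\le e^{\kappa-g/16}.$$
With $U=W/(K\kappa)$ we have $P'\ge\mathbb E\{U/(1+U)\}$.

If $\epsilon\ge48^2\kappa$, then $g=48\kappa$ and $\mathbb EU^{-1}\le\kappa/K\le1$. Jensen's inequality gives $P'\ge1/2$.

If $\epsilon<48^2\kappa$, then $g^4=\epsilon^2\kappa^2$, and the Cauchy–Schwarz inequality gives
$$P'\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}\ge\frac12\min\Big\{\frac{e^{g/32}}{K\kappa},\frac1{\sqrt K}\Big\}\gtrsim\frac{\epsilon^2\kappa}K .$$
The last step uses $e^{g/32}\gtrsim g^4$ and $\kappa^3\lesssim\sqrt K$. This proves (S.12).

Part (b) follows from (S.10) and (S.12). For (a) and (c), first suppose $\bar\rho<\Delta^2$. Then (S.10) and the term $\epsilon\Delta$ in (S.11) give $P_I\gtrsim\bar\rho^{\,2}$. If instead $\bar\rho\ge\Delta^2$, then $P_I\gtrsim P'$. Now (a) follows from (S.12), since $\epsilon^2\kappa/K\ge\rho^2$ when $AB\ge L_T^2$, and (c) follows from (S.11). ∎

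## S.3 Proof of Theorem 3.1

By Lemma 3.1, it suffices to bound the cost of one tracker on a path with at most $s$ segments and variation $V$.

Fix $\lambda>0$. Call an interval $I$ *flat* if $|I|o_I^2\le\lambda$, where $o_I$ is the oscillation of $\mu$ on $I$. Let $\mathcal P$ be a partition of $[T]$ into $S$ flat intervals, and put $o_t=o_I$ for $t\in I\in\mathcal P$. We show that
$$\mathbb E\,\mathrm{cost}\lesssim\lambda S+B^2T/\lambda .\tag{S.13}$$
The cost is at most $2T$, so we may assume $\lambda\ge1$.

Let $n_j$ be the planned length of block $j$. For $j>1$ it is at most twice the realized length of block $j-1$. Hence $\sum_jn_j\le3T$.

**Step 1: The cost of one block.** Condition on the history before a block. Estimation costs $O(N)$. In expectation, at most $N$ rounds have $b_t=1$, and at most $1500N$ rounds have an active probe before the block ends. It remains to bound the squared error during monitoring.

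Condition also on $m$, and fix $\lambda'\ge1$. Intersect each $I\in\mathcal P$ with the planned monitoring period, and let $\Delta_I$ be the minimum of $|e_t|$ on the intersection. There are two cases.

- If $\Delta_I<8\delta$ or $\Delta_I\le o_I$, then $e_t^2\lesssim\delta^2+o_t^2$ on the intersection.
- Otherwise $e_t$ has constant sign there, and $\Delta_I\le|e_t|\le2\Delta_I$. Cut the intersection into *pieces* of length $\lceil\lambda'/\Delta_I^2\rceil$ and one shorter remainder. Each piece or remainder has squared error at most $5\lambda'$, and each piece has $\rho\ge\lambda'/(B\sqrt n)$.

Let $M$ be the number of pieces that the block enters. Let $\nu$ be the number of boundaries of $\mathcal P$ inside the realized block. Since $N\le n\delta^2=B\sqrt n$,
$$\mathbb E[\text{block cost}]\lesssim B\sqrt n+\mathbb E\Big[\sum_{t\in\text{block}}o_t^2+\lambda'(1+\nu+M)\Big].\tag{S.14}$$

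Take $\lambda'=\lambda\wedge B\sqrt n$. By Lemma 3.3(a), each piece entered ends the block with conditional probability $\gtrsim\lambda'^2/(B^2n)$. Thus
$$\lambda'\,\mathbb EM\lesssim B^2n/\lambda'\le B^2n/\lambda+B\sqrt n .$$
Sum over blocks, using $\sum_to_t^2\le\lambda S$ and $\sum\nu\le S$. With $\Sigma=\sum_j\sqrt{n_j}$, we obtain
$$\mathbb E\,\mathrm{cost}\lesssim B\,\mathbb E\Sigma+\lambda S+B^2T/\lambda .\tag{S.15}$$

**Step 2: The cost of restarts.** Planned lengths double within an epoch. So $\Sigma$ is at most four times the sum of $\sqrt{n_j}$ over the last blocks of the epochs. Let $I\in\mathcal P$ contain the first round of such a block $j$, and let $\delta_j$ be the block's value of $\delta$. There are three cases.

1. The block is the first or the last to start in $I$. There are at most $2S$ such blocks, and $B\sqrt{n_j}\le\lambda+B^2n_j/\lambda$. Their values of $B\sqrt{n_j}$ sum to at most $2\lambda S+3B^2T/\lambda$.
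2. Case 1 fails and $o_I>\delta_j$. Then $B\sqrt{n_j}=n_j\delta_j^2\le n_jo_I^2$. The preceding block lies in $I$, so these $n_j$ sum to at most $2|I|$ for each $I$. The values of $B\sqrt{n_j}$ therefore sum to at most $2\lambda S$.
3. Case 1 fails and $o_I\le\delta_j$. Then the block raised an alarm within $I$. By Lemma 3.2, the expected sum of these $\sqrt{n_j}$ is at most $\mathbb E\Sigma/10$.

Hence $B\,\mathbb E\Sigma\le16\lambda S+12B^2T/\lambda+0.4B\,\mathbb E\Sigma$. Together with (S.15), this proves (S.13). Step 2 does not use the condition $AB\ge L_T^2$.

**Step 3: Choice of partition.** Taking $\mathcal P$ to be the segments and $\lambda=B\sqrt{T/s}$ gives cost $\lesssim B\sqrt{sT}$.

For the variation bound, build $\mathcal P$ from left to right, making each flat interval as long as possible. For each interval $I$ except the last, let $I^+$ be $I$ together with the next round. Then $\lambda<2|I|o_{I^+}^2$. The sets $I^+$ overlap only at endpoints, so $\sum o_{I^+}^2\le V$. By Cauchy–Schwarz, $(S-1)\sqrt\lambda\le\sqrt{2TV}$. So (S.13) gives
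$$\mathbb E\,\mathrm{cost}\lesssim\lambda+\sqrt{\lambda VT}+B^2T/\lambda .$$
The choice $\lambda=B\sqrt T\wedge B^{4/3}(T/V)^{1/3}$ yields the stated bound.

Finally, suppose the path is constant. By (S.8), a block has expected cost $\lesssim N+n/N\lesssim A\sqrt n$. Every epoch except possibly the last ends with an alarm, so Lemma 3.2 gives $\mathbb E\Sigma\le4\sqrt{2T}+0.4\,\mathbb E\Sigma$. The expected cost is therefore $\lesssim A\sqrt T$. ∎

## S.4 Proof of Theorem 3.2

Lemma 3.1 holds for any trackers, so it again suffices to treat the tracking problem.

### S.4.1 Part (a)

Run Algorithm 1 with $A=B=\sqrt\kappa$, and give every block planned length $n=\lceil T/s\rceil$. Apply (S.14) with $\mathcal P$ the segments and $\lambda'=48^2B\sqrt n$. Lemma 3.3(b) gives $\mathbb EM\lesssim1$, so a block has expected cost $\lesssim\sqrt{\kappa n}\,(1+\mathbb E\nu)$.

At most $s$ blocks run to their planned length, and at most $s$ are the last to start in a segment. Every other block raises an alarm within the segment where it started. By Lemma 3.2, the number $J$ of blocks satisfies $\mathbb EJ\le2s+\mathbb EJ/10$. Hence $\mathbb EJ\le3s$, and the expected cost is $\lesssim s\sqrt{\kappa n}\lesssim\sqrt{\kappa sT}$. ∎

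### S.4.2 Part (b)

Here $\delta=n^{-1/4}$, and only the bound on $M$ in Section S.3 changes. Put $\rho_0=\lambda'/\sqrt n\le1$. By Lemma 3.3(c), a piece ends the block with probability $\gtrsim\min\{\rho_0^2,\rho_0\sqrt{\delta/\Delta_I}\}$. Pieces for which the minimum is $\rho_0^2$ are handled as before.

Group the other pieces by the integer $k$ with $2^k\delta\le\Delta_I<2^{k+1}\delta$. Let $e_{\max}$ be the largest value of $|e_t|$ in the realized monitoring period. Once the block enters its first piece of group $k$, it enters $O(2^{k/2}/\rho_0)$ such pieces in expectation. Entering one requires $e_{\max}\ge2^k\delta$. The contribution of these pieces to $\lambda'\mathbb EM$ is therefore
$$\lesssim\sqrt n\sum_k2^{k/2}\,\mathbb P(e_{\max}\ge2^k\delta)\lesssim\sqrt n\;\mathbb E\sqrt{e_{\max}/\delta}.$$

Let $o$ be the oscillation of $\mu$ on the realized block, so that $e_{\max}\le|m-\bar\mu|+o$. By (S.8) and the inequality $\sqrt a\le1+a^{2/3}$, the last display is $\lesssim\sqrt n+n^{2/3}\mathbb E\,o^{2/3}$. Since $\sum_jo_j^2\le V$ over blocks, Hölder's inequality gives
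$$\textstyle\sum_jn_j^{2/3}o_j^{2/3}\le(3T)^{2/3}V^{1/3}.$$
So (S.15) holds with $B=1$ and an additional term $V^{1/3}T^{2/3}$. Steps 2 and 3 of Section S.3 finish the proof. ∎

### S.4.3 Part (c)

**The tracker.** It works in phases, with successive guesses $S=\lceil K/\kappa\rceil4^j$ for $j=0,1,\dots$. Put
$$\lambda=\sqrt{\kappa T/S},\qquad R=S\lambda\ge\sqrt{KT}.$$
If $S\ge T$, it forecasts $1/2$ until the end, at cost at most $R$. Otherwise it follows a fresh copy of the tracker of part (a), tuned to $S$ segments, and audits this copy.

In each round, for each sign and each $\Delta=2^{-k}\in[T^{-1/2},1/2]$, it launches an *audit probe* with probability $\eta\Delta^2/R$, where $\eta>0$ is a small constant. The probe follows rule (1) and buys every outcome while active. It has a deadline of
$$w=\lceil(32K+\lambda U^2)/\Delta^2\rceil$$
rounds, where $U$ is a fresh uniform variable on $[0,1]$. Audit probes have no effect on the copy.

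The phase ends when an audit probe survives its deadline, when the audit has bought at least $R$ outcomes, or when the copy has finished $60S$ blocks. The expected number of purchases in a phase is thus $\lesssim R$. In the analysis, we condition on the history before the phase and let the copy run until time $T$.

**Phases with $S\ge s$.** By part (a), the phase has expected cost $\lesssim R$, and the copy finishes $60S$ blocks with probability at most $1/20$.

Let $e_t^*$ be the largest average of $|e_r|$ over intervals starting at $t$. The Hardy–Littlewood maximal inequality states that $\sum_t(e_t^*)^2\lesssim\sum_te_t^2$. Summing over dyadic $\Delta$, the probability that some audit probe is launched at a time $t$ with $\Delta<4e_t^*$ is
$$\lesssim(\eta/R)\,\mathbb E\textstyle\sum_te_t^2\lesssim\eta .$$

Outside this event, all audit purchases are among the rounds counted in (P1). The expected number of those rounds is at most $12\eta KT/R\le12\eta R$, so it reaches $R$ with probability at most $12\eta$.

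Outside the same event, a probe can survive its deadline only if the martingale part of its sum is at least $w\Delta/4-1/\Delta\ge w\Delta/8$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-w\Delta^2/32}\le1/T$. The expected number of audit probes is at most $\eta T$.

For small $\eta$, a further phase therefore begins with probability at most $1/4$. Since $R$ doubles between phases, all phases with $S\ge s$ have total expected cost $\lesssim\sqrt{KT}+\sqrt{\kappa sT}$.

**Phases with $S<s$.** Put $\lambda'=\lambda(S/s)^{2/3}$, and cut the phase into consecutive pieces. A piece starting at $t$ has planned length $\lceil16(32K+\lambda')/e_t^2\rceil$, which is infinite if $e_t=0$. It is *interrupted* earlier if the error changes value or the horizon ends. Each piece has squared error $\lesssim K+\lambda'$.

The forecast changes at most twice per block, so at most $s+120S+1$ of the pieces entered are interrupted. Hence the expected number of pieces entered with conditional interruption probability at least $1/2$ is $O(s)$.

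Any other piece has planned length at most $T$, so there is an audit scale $\Delta\in(|e_t|/2,|e_t|]$. Consider probes with this scale, the sign of $e_t$, and $\lambda U^2\le\lambda'$. One is launched in the first half of the planned piece with probability
$$\gtrsim(\lambda'/R)\sqrt{\lambda'/\lambda}=1/s ,$$
and its deadline falls within the planned piece. The launch is independent of the outcomes and of the copy. By (P2), with conditional probability at least $1/2-e^{-4}$, the piece is not interrupted and the probe survives. So the phase ends within this piece with probability $\gtrsim1/s$, and the expected number of such pieces entered is also $O(s)$.

The phase therefore has expected cost
$$\lesssim R+sK+s\lambda'\lesssim sK+\sqrt{\kappa T}\,s^{1/3}S^{1/6}.$$
There are $O(K)$ such phases, and $S$ grows geometrically. Their total expected cost is $\lesssim sK^2+\sqrt{\kappa sT}$. Finally, $sK^2\le\sqrt{sT}$ when $s\le T/K^4$. ∎
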